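# On the Minimax Regret for Linear Bandits with Expert Advice: Arbitrary Action Sets and Expert Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear bandits with expert advice, in which losses are linear in $d$-dimensional features and the benchmark is a class of experts. For every family of action sets and every expert class, finite or infinite, we determine the $T$-round minimax regret against adaptive adversaries up to a factor of $O(d\log^2T)$. The answer is given by a Littlestone-type dimension whose nodes are two-expert problems, and it also covers linear partial monitoring with scalar observations. It shows that the shape of the action set changes the exponent of $T$. For classes with entropy $\varepsilon^{-p}$ and $p\le1$, the optimal regret is $\tilde\Theta(\sqrt T)$ on a polytope and $\tilde\Theta(T^{(p+2)/(p+4)})$ on a smooth body, and every intermediate exponent occurs. For $K$-armed linear bandits, we also prove a lower bound of $\Omega(\sqrt{dT\log(K/d)})$ for all $d\le K\le2^d$, which answers a question of Ito [2024].

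## 1 Introduction

Two standard extensions of the multi-armed bandit problem are bandits with expert advice [Auer et al., 2002] and linear bandits [Dani et al., 2008]. For $K$ arms and $N\ge K$ experts, the minimax regret is $\Theta(\sqrt{KT\log_+(N/K)})$ [Kale, 2014, Ito, 2024, Chase et al., 2025], where $\log_+x=\max\{\log x,1\}$. When the two extensions are combined, $O(\sqrt{dT\log N})$-regret is achievable [Bubeck et al., 2012].

These results count experts. They do not give the regret for a particular class, and they are vacuous for infinite classes. Under full information, sequential fat-shattering dimensions determine the regret of every class up to logarithmic factors [Rakhlin et al., 2015]. To our knowledge, no counterpart has been established for linear bandits. The general upper and lower bounds of Foster et al. [2022] are separated by a factor that depends on $\log N$. For nonparametric classes, Cesa-Bianchi et al. [2017] and Foster and Krishnamurthy [2018] give bandit upper bounds without matching lower bounds.

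The main contribution of this paper is such a counterpart. We define a quantity $\Psi_T$ from the action sets and the expert class, and show in Theorem 1 that
$$\Psi_T/40\ \le\ \text{minimax regret}\ \le\ O(d\log^2T)\,(\Psi_T+1).$$
The quantity $\Psi_T$ is the regret forced by playing two-expert problems one after another along a binary tree. Thus, in fixed dimension, this one construction is optimal up to logarithmic factors for every problem.

**Table 1:** Regret bounds. NP: nonparametric classes with entropy $\varepsilon^{-p}$, with the action set held fixed. LB: $K$-armed linear bandit. The bound of Foster and Krishnamurthy is for margin-based comparators and the randomized policies they induce.

| Setup | Reference | Bound | Condition |
|---|---|---|---|
| Any class | Theorem 1 | $\Psi_T$, up to $O(d\log^2T)$ | any action sets |
| NP | [Cesa-Bianchi et al., 2017] | $\tilde O(T^{\frac{p+1}{p+2}})$ | convex set, Lipschitz experts, oblivious |
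| | [Foster and Krishnamurthy, 2018] | $\tilde O(T^{\frac{p+2}{p+4}\vee\frac p{p+1}})$ | $K$ arms |
| | Theorem 3 | $\tilde\Theta(T^{\frac12\vee\frac p{p+1}})$ | finite set |
| | Theorem 3 | $\tilde\Theta(T^{\frac{p+2}{p+4}\vee\frac p{p+1}})$ | smooth set |
| | Theorem 3 | $\tilde\Theta(T^{\frac{p+2}{p+4}\vee\frac{p-1}p})$ | smooth set, oblivious |
| LB | [Ito, 2024] | $O(\sqrt{dT\log_+(K/d)})$ | |
| | Theorem 4 | $\Omega(\sqrt{dT\log_+(K/d)})$ | $d\le K\le2^d$ |

Table 1 lists the consequences for nonparametric classes. Under full information the exponent is $\frac12\vee\frac{p-1}p$, whatever the action set. Under bandit feedback, smooth bodies are polynomially harder than polytopes whenever $p<2$. On smooth bodies, adaptive adversaries are polynomially stronger than oblivious ones exactly when $p>2$.

Theorem 1 does not resolve the dependence on $d$. For finite-armed problems, we settle this dependence separately. Ito [2024] observed that his upper bound is tight for $K=d$ and $K=2^d$, and left the other values of $K$ open. Section 4 gives a matching lower bound for all intermediate $K$, together with its contextual version.

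Our upper bound starts from the covering argument of Littlestone [1988] and Ben-David et al. [2009]. The relevant notion of closeness is not given by a metric, so we cover by cliques instead of balls. The algorithm runs exponential weights on a tree, as in algorithmic chaining [Cesa-Bianchi et al., 2017] and nested bandits [Martin et al., 2022]. Its loss estimates are optimistically biased, as in Auer et al. [2002] and Bartlett et al. [2008]. The new ingredient is the sampling rule, which averages designs for *pairs* of experts. The lower bound uses the convex dual of the same pairwise design problem. This dual resembles the decision-estimation coefficient [Foster et al., 2022].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. The Euclidean norm is $|\cdot|$, the pseudo-inverse of $V$ is $V^+$, and $\preceq$ is the semidefinite order. The notation $\tilde O$ hides logarithmic factors.

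## 2 Linear bandit with expert advice

### 2.1 Problem setting

The player is given a set $\mathcal X$ of contexts. Each $x\in\mathcal X$ comes with a norm $\|\cdot\|_x$ on $\mathbb R^d$, whose dual unit ball is $\Theta_x$, and a nonempty compact set $\mathcal A_x$ of arms. An arm is a pair $a=(\phi_a,\psi_a)$ of a loss feature and an observation feature, each of norm at most one. Let $\mathcal C_x$ be the convex hull of $\{\phi_a:a\in\mathcal A_x\}$. The player is also given a nonempty class $\mathcal F$ of experts, which are maps $f$ with $f(x)\in\mathcal C_x$. Randomized advice is represented by its mean.

In round $t$, the adversary chooses $x_t$ and $\theta_t\in\Theta_{x_t}$, knowing the past. The player sees $x_t$, draws $a_t\in\mathcal A_{x_t}$, and observes a value $\ell_t\in[-1,1]$ with conditional mean $\langle\theta_t,\psi_{a_t}\rangle$. The regret is
$$R_T=\mathbf E\Big[\sup_{f\in\mathcal F}\sum_{t=1}^T\langle\theta_t,\phi_{a_t}-f(x_t)\rangle\Big].$$
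Let $R_T^*$ be its minimax value, where the adversary also chooses the noise. We suppress questions of measurability, which do not arise for countable $\mathcal X$.

*Bandit feedback* is the case $\psi_a=\phi_a$, and we then identify $a$ with $\phi_a$. The standard basis of $\mathbb R^K$ with the $\ell_1$-norm gives multi-armed bandits with expert advice.

### 2.2 Characterization of the minimax regret

For a finitely supported distribution $P$ on $\mathcal A_x$, let $m(P)=\mathbf E_P[\phi_a]$ and $V(P)=\mathbf E_P[\psi_a\psi_a^\top]$. We drop the subscript of the norm when the context is clear.

**Definition 1.** Points $u,v\in\mathcal C_x$ are *$(\alpha,\gamma)$-close* if there are $P$ and $r\in\mathbb R^d$ such that
$$\Big\|m(P)-\frac{u+v}2\Big\|\le\gamma,\qquad\|u-v-r\|\le\gamma,\qquad rr^\top\preceq\alpha^2V(P).\tag{1}$$

In words, playing $P$ costs at most $\gamma$ more than following $u$ and $v$ equally often. It also lets the player estimate their loss difference with bias at most $\gamma$ and second moment at most $\alpha^2$.

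Closeness is symmetric, and it holds whenever $\|u-v\|\le\gamma$. Since $\theta^\top V(P)\theta\le1$ on $\Theta_x$, condition (1) implies $\|r\|\le\alpha$ and $\|u-v\|\le\alpha+\gamma$. Under bandit feedback, if $P_u,P_v$ have means $u,v$ and $P=(P_u+P_v)/2$, then the Cauchy–Schwarz inequality and $|P_u-P_v|\le2P$ give
$$(u-v)(u-v)^\top\preceq2\|P_u-P_v\|_1V(P).\tag{2}$$
In particular, under bandit feedback every pair is $(2,\gamma)$-close.

**Definition 2.** Consider a complete binary tree of depth $n$ whose internal nodes carry labels $(x,u_+,u_-)$, where $u_+,u_-\in\mathcal C_x$ are not $(\alpha,\gamma)$-close. The tree is *shattered* if, for each path $\sigma\in\{\pm1\}^n$, some $f_\sigma\in\mathcal F$ satisfies $\|f_\sigma(x)-u_{\sigma_i}\|\le\gamma/20$ at the $i$-th node of the path, for all $i$. Let $D(\alpha,\gamma)$ be the supremum of the depths of shattered trees, and define
$$\Psi_T=\sup_{\alpha,\gamma>0}\min\Big\{\gamma T,\ \alpha\sqrt{T\,D(\alpha,\gamma)}\Big\}.\tag{3}$$

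**Theorem 1.** *There is a universal constant $C$ such that, for every problem in Section 2.1 and every $T\ge2$,*
$$\frac{\Psi_T}{40}\le R_T^*\le C\,d\,(\log T)^2\,(\Psi_T+1).$$
*The lower bound also holds when the supremum over experts is taken outside the expectation.*

**Remark 1.** The factor $d$ cannot be reduced for this quantity. With one context and bandit feedback, we have $D(\alpha,\gamma)\le1$, because a pair at the second level of a shattered tree would be within distance $\gamma/5$. Hence $\Psi_T\le2\sqrt T$, while the regret can be $\Omega(d\sqrt T)$ [Dani et al., 2008].

### 2.3 Reduction to tree-structured experts

Let $Z=Z_1\times\dots\times Z_J$ be finite, and write $Z_{\le j}=Z_1\times\dots\times Z_j$. We view each prefix $w=z_{\le j}$ as a node at level $j$ of a tree with root $\emptyset$, and denote its parent by $w^-$.

**Lemma 1.** *Let $\mathcal G$ be a nonempty class of functions on $\mathcal X$ such that each $G_x=\{g(x):g\in\mathcal G\}$ has at most $M$ elements. For $j\in[J]$, let $\sim_j$ be a reflexive and symmetric relation on each $G_x$. Suppose that every tree with labels $u_+\not\sim_ju_-$ whose paths are all realized exactly by $\mathcal G$ has depth at most $n_j$.*

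*Then there are sets $Z_j$ with $\log|Z_j|\le n_j\log(TM+1)$, and nonempty sets $U_t(w)\subseteq G_{x_t}$ determined by $w$ and $x_1,\dots,x_t$, such that:*

1. *for $w$ at level $j\ge1$, we have $U_t(w)\subseteq U_t(w^-)$, and the elements of $U_t(w)$ are pairwise $\sim_j$-related;*
2. *for all $g\in\mathcal G$ and $x_1,\dots,x_T$, some $z\in Z$ satisfies $g(x_t)\in U_t(z)$ for every $t$.*

*Proof.* Fix $j$. For $\mathcal H\subseteq\mathcal G$, let $L(\mathcal H)$ be the largest depth of such a tree realized by $\mathcal H$, with $L(\emptyset)=-1$. Define
$$\mathcal H_{x,u}=\{g\in\mathcal H:g(x)=u\},\qquad B(\mathcal H,x)=\{u:L(\mathcal H_{x,u})=L(\mathcal H)\ge0\}.$$
The elements of $B(\mathcal H,x)$ are pairwise related, since an unrelated pair would give a tree of depth $L(\mathcal H)+1$.

An element $z_j\in Z_j$ is a set of at most $n_j$ records $(t,i)\in[T]\times[M]$ with distinct times. To decode it, start from $\mathcal H=\mathcal G$. If round $t$ has a record $(t,i)$, let $u$ be the $i$-th element of $G_{x_t}$, counted cyclically. Output $B_t(z_j)=\{u\}$ and replace $\mathcal H$ by $\mathcal H_{x_t,u}$. If round $t$ has no record, output $B_t(z_j)=B(\mathcal H,x_t)$.

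To encode $g$, record its value whenever $g(x_t)\notin B(\mathcal H,x_t)$. Each record lowers $L(\mathcal H)$, and $g$ remains in $\mathcal H$. Hence there are at most $n_j$ records, and $g(x_t)\in B_t(z_j)$ for all $t$.

Finally, set $U_t(\emptyset)=G_{x_t}$ and $U_t(z_{\le j})=U_t(z_{\le j-1})\cap B_t(z_j)$. If this intersection is empty, replace it by one point of $U_t(z_{\le j-1})$. Both claims follow. □

### 2.4 Algorithm

Fix $\gamma>0$ and $\alpha_j=2^{-j}\alpha_0$ with $\alpha_{J-1}\ge\gamma$. Set $\eta_j=\gamma/\alpha_{j-1}^2$, so that $\eta_{j+1}=4\eta_j$. The algorithm competes with advice $e_t(z)\in\mathcal C_{x_t}$, $z\in Z$, which is available before the arm is drawn.

**Assumption 1.** If $z_{\le j}=z'_{\le j}$ with $0\le j<J$, then $e_t(z)$ and $e_t(z')$ are $(\alpha_j,\gamma)$-close.

In round $t$, for each $j\in[J]$ and each pair with $z_{\le j-1}=z'_{\le j-1}$, choose witnesses $P_j(z,z')$ and $r_j(z,z')$ of $(\alpha_{j-1},\gamma)$-closeness. Choose them so that $P_j$ is symmetric and $r_j$ is antisymmetric.

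The algorithm maintains positive transition probabilities $q_t(w\mid w^-)$, which define a distribution $q_t$ on $Z$. Let $q_t^{(j)}$ be the law of the pair $(z,z')$ obtained by drawing a prefix of length $j-1$ and completing it twice independently. For $w$ at level $j$, define
$$P_t=\frac1J\sum_{i=1}^J\mathbf E_{q_t^{(i)}}[P_i(z,z')],\qquad r_t(w)=\mathbf E_{q_t^{(j)}}[r_j(z,z')\mid z_{\le j}=w].\tag{4}$$
Write $V_t=V(P_t)$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. The loss estimates are
$$\begin{aligned}X_t(w)&=\eta_j\ell_t\,r_t(w)^\top V_t^+\psi_{a_t},\qquad\beta_t(w)=\eta_j^2\,r_t(w)^\top V_t^+r_t(w),\\ \tilde X_t(w)&=\operatorname{clip}(X_t(w))-\min\{\beta_t(w),2\}.\end{aligned}\tag{5}$$
Starting from $h_t=0$ at the leaves, compute
$$\begin{aligned}Y_t(w)&=\tfrac18\tilde X_t(w)+\tfrac14h_t(w),\qquad h_t(w)=-\log\sum_{w'}q_t(w'\mid w)e^{-Y_t(w')},\\ q_{t+1}(w'\mid w)&=q_t(w'\mid w)\,e^{h_t(w)-Y_t(w')},\end{aligned}\tag{6}$$
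where $w'$ ranges over the children of $w$.

> **Algorithm 1: Nested exponential weights with pairwise designs**
>
> **Input:** $Z$, $\alpha_0$, $\gamma$. Let every $q_1(\cdot\mid w)$ be uniform.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and the advice, and compute $P_t$ and $r_t$ by (4).
> 2. Draw $a_t\sim P_t$ and observe $\ell_t$.
> 3. Compute $\tilde X_t$ by (5) and $q_{t+1}$ by (6).

### 2.5 Regret upper bound

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbf E\Big[\max_{z\in Z}\sum_{t=1}^T\langle\theta_t,\phi_{a_t}-e_t(z)\rangle\Big]\le\sum_{j=1}^J\frac{9\log|Z_{\le j}|}{\eta_j}+16\,dJ^2\gamma T.$$

For bandit feedback and any $N$ experts, taking $J=1$ and $\alpha_0=2$ and tuning $\gamma$ recovers the bound $O(\sqrt{dT\log N})$.

Let $\mathbf E_t$ denote expectation conditional on the past, $x_t$ and $\theta_t$. Let $\mathbf E_{t,j}$ also average over an independent level-$j$ node $w\sim q_t$.

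**Lemma 2.** *For every $j\in[J]$ and every node $w$ at level $j$,*
$$\mathbf E_t\exp\big(\tilde X_t(w)-\eta_j\langle\theta_t,r_t(w)\rangle\big)\le1.$$
*Moreover, $\mathbf E_{t,j}[\tilde X_t]\ge-\frac54dJ\gamma\eta_j$ and $\mathbf E_{t,j}[\tilde X_t^2]\le6dJ\gamma\eta_j$.*

*Proof.* Antisymmetry gives $\mathbf E_{t,j}[r_t]=0$. Jensen's inequality, (1) and (4) give $\|r_t(w)\|\le\alpha_{j-1}$ and
$$\mathbf E_{t,j}[r_tr_t^\top]\preceq\alpha_{j-1}^2\,\mathbf E_{q_t^{(j)}}[V(P_j(z,z'))]\preceq J\alpha_{j-1}^2V_t.$$
Thus every $r_t(w)$ lies in the range of $V_t$, and $\mathbf E_{t,j}[\beta_t]\le dJ\gamma\eta_j$. Omitting $t$ and $w$, we obtain
$$\mathbf E_tX=\eta_j\langle\theta_t,r\rangle\in[-1,1],\qquad\mathbf E_tX^2\le\beta.$$

If $\beta\le2$, the first claim follows from $e^{\operatorname{clip}(y)}\le1+y+y^2$, which holds for all real $y$. If $\beta>2$, it follows from $\tilde X\le-1\le\mathbf E_tX$.

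Since $\operatorname{clip}(y)\ge y-y^2/4$, we have $\mathbf E_t\tilde X\ge\mathbf E_tX-\frac54\beta$. Also $\mathbf E_t\tilde X^2\le2\beta+2\min\{\beta,2\}^2\le6\beta$. Averaging over $w$ gives the other two claims. □

**Lemma 3.** *We have $\frac8{\eta_1}\mathbf E_t[h_t(\emptyset)]\ge-14\,dJ^2\gamma$.*

*Proof.* Since $|\tilde X_t|\le3$, induction from the leaves gives $|Y_t|\le\frac12$ and $|h_t|\le\frac12$. Let a bar denote the average over the children of $w$. Jensen's inequality and $e^{-y}\le1-y+y^2$ on $[-\frac12,\frac12]$ imply
$$\overline{Y_t}-\overline{Y_t^2}\le h_t(w)\le\overline{Y_t},\qquad\text{and hence}\qquad|h_t(w)|\le\tfrac32\Big(\overline{Y_t^2}\Big)^{1/2}.\tag{7}$$
Put $y_j=(\mathbf E_{t,j}Y_t^2)^{1/2}$, $y_{J+1}=0$ and $b_j=(6dJ\gamma\eta_j)^{1/2}$. By Lemma 2, (7) and Minkowski's inequality, $y_j\le\frac18b_j+\frac38y_{j+1}$. As $b_{j+1}=2b_j$, backward induction gives $y_j\le b_j/2$.

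Now put $H_j=\frac8{\eta_{j+1}}\mathbf E_{t,j}[h_t]$, so that $H_J=0$. By (6), (7) and Lemma 2,
$$H_{j-1}\ge\frac8{\eta_j}\big(\mathbf E_{t,j}Y_t-y_j^2\big)\ge H_j-\tfrac54dJ\gamma-12dJ\gamma.$$
Summing over $j$ completes the proof. □

*Proof of Theorem 2.* For $w$ at level $j$, the inequality $q_{T+1}(w\mid w^-)\le1$ gives
$$\sum_th_t(w^-)\le\log|Z_j|+\sum_tY_t(w).$$
Multiply by $8/\eta_j$ and sum along the path to a leaf $z$. The intermediate values of $h_t$ cancel, leaving
$$\frac8{\eta_1}\sum_th_t(\emptyset)\le\sum_j\frac1{\eta_j}\Big(8\log|Z_j|+\sum_t\tilde X_t(z_{\le j})\Big).\tag{8}$$
Let
$$\Xi_j=\max_{w\in Z_{\le j}}\sum_t\big(\tilde X_t(w)-\eta_j\langle\theta_t,r_t(w)\rangle\big).$$
Lemma 2 gives $\mathbf Ee^{\Xi_j}\le|Z_{\le j}|$, so $\mathbf E\,\Xi_j\le\log|Z_{\le j}|$.

Let $\bar e_t(w)$ be the mean of $e_t(z)$ under $q_t$ given the prefix $w$. Averaging (1) yields
$$\|m(P_t)-\bar e_t(\emptyset)\|\le\gamma,\qquad\|\bar e_t(w)-\bar e_t(w^-)-r_t(w)\|\le\gamma.$$
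The second inequality and (8) show that, simultaneously for all $z$,
$$\begin{aligned}\sum_t\langle\theta_t,\bar e_t(\emptyset)-e_t(z)\rangle&\le J\gamma T-\sum_{j,t}\langle\theta_t,r_t(z_{\le j})\rangle\\&\le J\gamma T+\sum_j\frac{\Xi_j+8\log|Z_j|}{\eta_j}-\frac8{\eta_1}\sum_th_t(\emptyset).\end{aligned}$$
The first inequality gives $\mathbf E\sum_t\langle\theta_t,\phi_{a_t}-\bar e_t(\emptyset)\rangle\le\gamma T$. Taking expectations and applying Lemma 3 proves the theorem. □

*Proof of the upper bound in Theorem 1.* Set
$$\gamma=(2\Psi_T+1)/T,\qquad\alpha_0=\gamma\sqrt T,\qquad J=\lceil\log_2\sqrt T\rceil,$$
so that $\alpha_J\le\gamma<\alpha_{J-1}$. Because $\gamma T>\Psi_T$, definition (3) forces $\alpha_j\sqrt{TD(\alpha_j,\gamma)}\le\gamma T/2$. That is, $D(\alpha_j,\gamma)\le4^{j-1}$ for all $j\ge0$.

Round every $f(x)$ to a $(\gamma/20)$-net of $\mathcal C_x$ of size at most $M=(1+40T)^d$, and call the resulting class $\mathcal G$. Apply Lemma 1 with $\sim_j$ equal to $(\alpha_j,\gamma)$-closeness and $n_j=4^{j-1}$. Let $e_t(z)$ be any element of $U_t(z)$.

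Assumption 1 holds for $j\ge1$ by Lemma 1, and for $j=0$ because $D(\alpha_0,\gamma)=0$. For every $f$ and every context sequence, some $z$ satisfies
$$\|f(x_t)-e_t(z)\|\le\gamma/20+\alpha_J+\gamma\le3\gamma\quad\text{for all }t.$$
Since $\eta_j=4^{j-1}/(\gamma T)$, Theorem 2 gives
$$R_T\le\big(12J\log(TM+1)+16dJ^2+3\big)\gamma T=O\big(d(\log T)^2(\Psi_T+1)\big).\qquad\square$$

### 2.6 Regret lower bound

For a pair that is not close, the adversary can charge the player both for time and for information.

**Lemma 4.** *Suppose that $u,v\in\mathcal C_x$ are not $(\alpha,\gamma)$-close. Let $|s|\le\frac12$ and $c_s=\frac{1+s}2u+\frac{1-s}2v$. Then there are $\mu,\delta\in\Theta_x$ such that every $a\in\mathcal A_x$ satisfies*
$$\langle\mu,\phi_a-c_s\rangle+\langle\delta,u-v\rangle\ge\frac\gamma2+\frac{\alpha^2}{3\gamma}\langle\delta,\psi_a\rangle^2.\tag{9}$$

*Proof.* Consider
$$F=\langle\mu,m(P)-c_s\rangle+\langle\delta,u-v\rangle-\frac{\alpha^2}{3\gamma}\delta^\top V(P)\delta.$$
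It is concave in $(\mu,\delta)$ and affine in $(m(P),V(P))$, and both range over compact convex sets. If the claim fails, the minimax theorem gives a finitely supported $P$ with $F\le\gamma/2$ on $\Theta_x^2$.

Taking $\delta=0$ gives $\|m(P)-c_s\|\le\gamma/2$. Taking $\mu=0$ gives $\langle\delta,u-v\rangle\le\gamma$ whenever $\delta\in\Theta_x$ and $\delta^\top V(P)\delta\le3\gamma^2/(2\alpha^2)$. By homogeneity, with $\|\cdot\|_*$ the dual norm,
$$\langle\delta,u-v\rangle\le\gamma\|\delta\|_*+\sqrt{\tfrac23\alpha^2\,\delta^\top V(P)\delta}\qquad\text{for all }\delta\in\mathbb R^d.$$
The right-hand side is the support function of the sum of a norm ball and an ellipsoid. Hence some $r$ satisfies $\|u-v-r\|\le\gamma$ and $rr^\top\preceq\frac23\alpha^2V(P)$.

By symmetry assume $s\ge0$. Let $P'=(P+sP_v)/(1+s)$, where $m(P_v)=v$. Then $m(P')$ is within $\gamma$ of $(u+v)/2$, and $V(P')\succeq\frac23V(P)$. So $(P',r)$ satisfies (1), a contradiction. □

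*Proof of the lower bound in Theorem 1.* Take a shattered tree of depth $n\ge1$ for parameters $(\alpha,\gamma)$. Put $\Psi=\min\{\gamma T,\alpha\sqrt{nT}\}$ and $\kappa=\Psi/(10\gamma T)\le1/10$.

The adversary draws a uniform path $\sigma$ and plays in stages. In stage $i$, the signs $\sigma_1,\dots,\sigma_{i-1}$ have been announced, and the adversary uses the label $(x,u_+,u_-)$ of the corresponding node. Let $s$ be the current posterior mean of $\sigma_i$. It starts at zero and depends only on past arms, feedback and announcements. With $\mu,\delta$ from Lemma 4 for $(u_+,u_-,s)$, the adversary chooses
$$x_t=x,\qquad\theta_t=\kappa\Big(\mu-\frac{2(\sigma_i-s)}{1-s^2}\,\delta\Big),$$
and gives feedback in $\{\pm1\}$. Note that $\|\theta_t\|_*\le5\kappa\le\frac12$. The stage ends when the updated posterior mean $s'$ has $|s'|>\frac12$. After stage $n$, the adversary uses $\theta_t=0$.

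Condition on the player's history and on $a_t=a$. The expected regret of this round against $u_{\sigma_i}$ is $\kappa$ times the left-hand side of (9). Replacing $u_{\sigma_i}$ by $f_\sigma(x)$ changes it by at most $5\kappa\gamma/20=\kappa\gamma/4$. By Bayes' rule,
$$s'-s=-\frac{2\kappa\ell_t\langle\delta,\psi_a\rangle}{1+\kappa\ell_t\langle\mu,\psi_a\rangle},\qquad\mathbf E[s'^2-s^2]=\frac{4\kappa^2\langle\delta,\psi_a\rangle^2}{1-\kappa^2\langle\mu,\psi_a\rangle^2}\le5\kappa^2\langle\delta,\psi_a\rangle^2.$$
The expected regret of the round against $f_\sigma$ is therefore at least
$$\frac{\kappa\gamma}4+\frac{\alpha^2}{15\kappa\gamma}\,\mathbf E[s'^2-s^2].$$

The increments $s'^2-s^2$ sum to at least $1/4$ over a completed stage, and to a nonnegative value over an unfinished one. Let $T'$ be the number of rounds spent in stages and $n'$ the number of completed stages. Since either $T'=T$ or $n'=n$, the expected regret against $f_\sigma$ is at least
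$$\mathbf E\Big[\frac{\kappa\gamma T'}4+\frac{\alpha^2n'}{60\kappa\gamma}\Big]\ge\min\Big\{\frac\Psi{40},\frac{\alpha^2nT}{6\Psi}\Big\}=\frac\Psi{40}.$$
Some fixed $\sigma$ attains this average. Taking the supremum over trees completes the proof. □

## 3 Nonparametric expert classes

### 3.1 Problem setting

This section considers bandit feedback with the Euclidean norm and a fixed compact action set $\mathcal A$. We assume that $\mathcal A$ spans $\mathbb R^d$, that $d\ge2$, and that $\max_{a\in\mathcal A}|a|=1$. Write $\mathcal C=\operatorname{conv}\mathcal A$. We call $\mathcal A$ *smooth* if $\mathcal C$ has a $C^2$ boundary and contains the origin in its interior. In this section $T$ is large, and constants may depend on $\mathcal A$ and $\mathcal F$.

Let $\operatorname{fat}(\varepsilon)$ be the largest depth of a binary tree of contexts with experts $f_\sigma$ such that $|f_\sigma(x)-f_{\sigma'}(x)|\ge\varepsilon$ whenever the paths $\sigma$ and $\sigma'$ split at a node labeled $x$.

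**Assumption 2.** For some $p>0$, we have $\operatorname{fat}(\varepsilon)=\tilde O(\varepsilon^{-p})$.

This holds if the uniform or sequential metric entropy is $\tilde O(\varepsilon^{-p})$, since such a tree of depth $n$ needs a cover of size $2^n$ at scale $\varepsilon/3$. An example is the *Lipschitz class* of all 1-Lipschitz maps into $\mathcal C$ from a metric space with packing numbers $\Theta(\varepsilon^{-p})$, such as $[0,1]^p$.

**Theorem 3.** *Under Assumption 2, the minimax regret is $\tilde O(T^e)$ in each case below. For the Lipschitz class, it is also $\Omega(T^e)$.*

- *(a) If $\mathcal A$ is smooth, then $e=\frac{p+2}{p+4}\vee\frac p{p+1}$. This upper bound holds for every $\mathcal A$.*
- *(b) If $\mathcal A$ is finite, then $e=\frac12\vee\frac p{p+1}$.*
- *(c) If $p\le1$, $\nu\ge2$ and $\mathcal A=\{(1,y,y^\nu)/\sqrt3:y\in\{0,1,\frac12,\frac14,\dots\}\}$, then $e=\frac{p+\nu}{p+2\nu}$.*
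- *(d) If $\mathcal A$ is smooth and the sequence $(x_t,\theta_t)_t$ is fixed in advance, then $e=\frac{p+2}{p+4}\vee\frac{p-1}p$.*

For $p\le1$, the exponent in (c) takes every value strictly between those in (b) and (a) as $\nu$ varies.

### 3.2 Regret upper bound

Suppose that all pairs within distance $\rho=\rho(\alpha,\gamma)\ge\gamma$ are $(\alpha,\gamma)$-close. Then $D(\alpha,\gamma)\le\operatorname{fat}(0.9\rho)$. Only $\alpha,\gamma\le2$ matter in (3), and values $\gamma<1/T$ contribute at most one. Hence Theorem 1 gives
$$\alpha^2\rho^{-p}=O(\gamma^{-k})\quad\Longrightarrow\quad R_T^*=\tilde O\big(T^{(k+1)/(k+2)}\big).\tag{10}$$

*Case (a).* Mix a distribution of mean $(u+v)/2$ with the uniform distribution on a basis of arms, giving the latter weight $\gamma/2$. Then $V(P)\succeq c\gamma I$. So we may take $\rho=\gamma\vee c'\alpha\sqrt\gamma$, and (10) applies with $k=\frac p2\vee(p-1)$.

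*Case (b).* Barycentric coordinates in a triangulation of $\mathcal C$ with vertices in $\mathcal A$ give a Lipschitz map $u\mapsto P_u$ with $m(P_u)=u$. By (2), we may take $\rho=\gamma\vee c\alpha^2$. Then (10) applies with $k=0\vee(p-1)$.

*Case (c).* Let $y_0$ be the largest element of $\{\frac12,\frac14,\dots\}$ with $y_0^\nu\le\gamma/2$. Delete the arms with $0<y<y_0$. Projection onto the remaining polygon is 1-Lipschitz and moves each point of $\mathcal C$ by at most $\gamma/2$.

Triangulate this polygon from the vertex $y=1$. Before scaling, the triangle with parameters $y<y'<1$ has area $\frac12(y'-y)(1-y)(1-y')$ times the second divided difference of $t\mapsto t^\nu$ at these points. This divided difference is at least one, so every triangle has area $\Omega(y_0)$. The barycentric map is therefore $O(1/y_0)$-Lipschitz. Applying (2) to the projections gives $\rho=\gamma\vee c\alpha^2\gamma^{1/\nu}$, and (10) applies with $k=p/\nu$.

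*Case (d).* We write each expert approximately as a mixture of coarser experts and draw one component before the game starts. This resembles randomized multilevel estimation [Rhee and Glynn, 2015].

Fix $\gamma\in[1/T,1/4]$. Put $s_j=2^{-j}\sqrt\gamma$, and let $J$ be the largest index with $s_J\ge\gamma$. Round $\mathcal F$ to a $(\gamma/20)$-net. Apply Lemma 1 with the relations $|u-v|\le s_j$ and $n_j=\operatorname{fat}(0.9s_j)$.

Let $\Gamma$ be the gauge of $\mathcal C$. For fixed $t$ and $z$, let $f_j$ maximize $\Gamma$ over $U_t(z_{\le j})$. These sets are nested, so for $j\ge2$,
$$\Gamma(f_j)\le\Gamma(f_{j-1})\le1,\qquad|f_j-f_{j-1}|\le s_{j-1}.$$
Put $\lambda_j=4^{-j}$ for $2\le j\le J$, and choose $\lambda_1$ so that the weights sum to one. Define
$$\kappa_j=\frac{\lambda_1+\dots+\lambda_j}{\lambda_j},\qquad y_j=\kappa_jf_j-(\kappa_j-1)f_{j-1},\qquad g_j=\frac{y_j}{1\vee\Gamma(y_j)}\in\mathcal C,$$
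where $y_1=f_1$. The sum $\sum_j\lambda_jy_j$ telescopes to $f_J$.

By smoothness, $\Gamma^2$ has a Lipschitz gradient, so $L|\cdot|^2-\Gamma^2$ is convex for some $L$. For $j\ge2$, the point $f_j$ is a convex combination of $y_j$ and $f_{j-1}$. Hence
$$\begin{aligned}\Gamma(y_j)^2&\le\kappa_j\Gamma(f_j)^2-(\kappa_j-1)\Gamma(f_{j-1})^2+L\kappa_j(\kappa_j-1)|f_j-f_{j-1}|^2\\&\le1+Ls_{j-1}^2/\lambda_j^2.\end{aligned}$$
It follows that $\lambda_j|y_j-g_j|\le Ls_{j-1}^2/\lambda_j=4L\gamma$. Thus, for the code $z$ of an expert $f$, the mixture $\sum_j\lambda_jg_j$ is within $O(J\gamma)$ of $f(x_t)$ in every round.

The point $g_j$ depends on $z$ only through $z_{\le j}$. The player draws $j\sim\lambda$ once, and runs the one-level version of Algorithm 1 on these $|Z_{\le j}|$ experts. The sequence $(x_t,\theta_t)_t$ does not depend on $j$, so
$$R_T=O\Big(J\gamma T+\sum_j\lambda_j\sqrt{dT\log|Z_{\le j}|}\Big)=\tilde O\Big(\gamma T+\frac{\sqrt T}\gamma\max_{\gamma\le s\le\sqrt\gamma}s^{2-p/2}\Big).$$
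This is $\tilde O(\gamma T+\sqrt{T\gamma^{-k}})$ with $k=\frac p2\vee(p-2)$. Choosing $\gamma=T^{-1/(k+2)}$ proves the claim. □

### 3.3 Regret lower bound

If $u,v\in\mathcal C$ and $|u-v|=O(s)$, the Lipschitz class realizes all assignments of $u$ and $v$ to some $\Omega(s^{-p})$ contexts. Indeed, an assignment on a suitable packing extends to a 1-Lipschitz map into the segment $[u,v]$. So if such a pair is not $(\alpha,\gamma)$-close, Theorem 1 gives
$$R_T^*=\Omega\big(\min\{\gamma T,\alpha\sqrt{Ts^{-p}}\}\big).\tag{11}$$
To rule out closeness, we use the following consequence of (1), valid for every unit vector $\xi$:
$$|\langle\xi,u-v\rangle|\le\gamma+\alpha\sqrt{\mathbf E_P\langle\xi,a\rangle^2}.\tag{12}$$

*Case (c).* Take the arms with $y=0$ and $y=s\le\frac14$, and let $\gamma=s^\nu$. The mean condition in (1) gives $\mathbf E_Py^\nu\le3s^\nu$, so $\mathbf E_Py^2\le3s^2$. For the second coordinate vector and $\alpha=\frac14$, inequality (12) fails. Apply (11) with $s=\Theta(T^{-1/(p+2\nu)})$.

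For the remaining cases, fix $u\in\mathcal A$ with $|u|=1$ and a unit vector $\xi\perp u$. Every $a\in\mathcal A$ satisfies
$$\langle\xi,a\rangle^2\le|a-u|^2\le2\langle u,u-a\rangle.\tag{13}$$

*The exponents $\frac12$ and $\frac p{p+1}$.* Choose $a'\in\mathcal A$ with $\langle\xi,a'\rangle\ne0$, and let $v=u+s(a'-u)$. By (13), the mean condition gives $\mathbf E_P\langle\xi,a\rangle^2\le2(s+\gamma)$. Thus (12) fails for $\alpha=c\sqrt s$ and $\gamma=cs$ with small $c$. Apply (11) with constant $s$ and with $s=T^{-1/(p+1)}$.

*The exponent $\frac{p-1}p$.* This is the full-information argument [Hazan and Megiddo, 2007]. Take $v\in\mathcal C$ with $|u-v|=s=cT^{-1/p}$, and present $T$ contexts on which all assignments of $u$ and $v$ are realized. Let $\theta_t=\pm(u-v)/s$ with independent uniform signs. The player's expected loss is zero, and that of the best expert is at most $-sT/2$. This adversary is oblivious.

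*The exponent $\frac{p+2}{p+4}$.* For smooth $\mathcal A$, there is $C>0$ such that $v_\pm=(1-Cs^2)u\pm s\xi\in\mathcal C$ for all small $s$. Take $n=\Theta(s^{-p})$ contexts on which all assignments of $v_\pm$ are realized. Present each for $\tau=\lfloor T/n\rfloor$ consecutive rounds, and use $\theta_t=0$ in any remaining rounds. In each block, draw a fresh uniform sign $\sigma$ and use
$$\theta=-\tfrac14(u+\sigma\epsilon\xi),\qquad\epsilon=2Cs,$$
with feedback in $\{\pm1\}$. Then $4\langle\theta,v_\sigma-u\rangle=-Cs^2$.

Within a block, let $b_t=\langle\xi,a_t\rangle$ and $B=\mathbf E\sum_tb_t^2$. Let $\bar\sigma_t$ be the posterior mean of $\sigma$ before round $t$. Bayes' rule gives $|\bar\sigma_{t+1}-\bar\sigma_t|\le\epsilon|b_t|/2$, and so $\mathbf E\bar\sigma_t^2\le\epsilon^2B/4$. By (13) and the Cauchy–Schwarz inequality,
$$4\,\mathbf E\sum_t\langle\theta,a_t-u\rangle\ge\frac B2-\epsilon\,\mathbf E\sum_t\bar\sigma_tb_t\ge\frac B2\big(1-\epsilon^2\sqrt\tau\big).$$
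This is nonnegative for $s=cT^{-1/(p+4)}$ with small $c$. The regret is then at least $Cs^2n\tau/4=\Omega(T^{(p+2)/(p+4)})$. This adversary is also oblivious, which completes the proof of Theorem 3. □

## 4 Finite-armed linear bandit

### 4.1 Problem setting

We now consider the setting of Ito [2024]. There are $K$ fixed arms in $\mathbb R^d$, feedback is bandit, and $|\langle\theta_t,a\rangle|\le1$ for every arm. The benchmark is the best arm.

**Theorem 4.** *For all $K\ge2$ with $d\le K\le2^d$ and all $T$, there is a set of at most $K$ arms in $\mathbb R^d$ on which every algorithm has regret $\Omega(\min\{T,\sqrt{dT\log_+(K/d)}\})$, even when $\theta_t$ does not depend on $t$.*

### 4.2 Regret lower bound

**Lemma 5.** *Let $q$ be a prime, and let $\rho$ and $m\ge1$ be integers with $3000\le\rho\le q$. There are $(\rho q^2)^m$ arms in dimension $mq^2$ on which every algorithm has regret $\Omega(\min\{T,mq\sqrt{T\log\rho}\})$.*

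*Proof.* Following DeVore [2007], take $\rho q^2$ polynomials of degree at most two over $\mathbb F_q$. Let $\mathcal B\subset\mathbb R^{q^2}$ consist of the indicator vectors of their graphs, scaled to unit length. Distinct elements have inner product in $[0,2/q]$.

The arms are the elements of $\mathcal B^m$. Let $\theta=-\epsilon(b_1,\dots,b_m)$ with independent uniform $b_i\in\mathcal B$, where
$$\epsilon=\min\Big\{\frac1{2m},\ q\sqrt{\frac{\log\rho}{56T}}\Big\}.$$
The feedback lies in $\{\pm1\}$. Each block $i$ with $a_{t,i}\ne b_i$ adds at least $\epsilon/2$ to the regret.

Fix $i$ and the other blocks of $\theta$. Let $\mathbf P_b$ be the law of the game when $b_i=b$, and let $\mathbf P_0$ be its law when block $i$ of $\theta$ is zero. Let $L_t^b$ be their likelihood ratio after $t$ rounds. Let $\tau_b$ be the first time at which $L_t^b\ge\rho$, or $T$ if there is none. Let $N_b$ count the rounds $t\le\tau_b$ with $a_{t,i}=b$.

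Since $L_{t-1}^b<\rho$ for $t\le\tau_b$, a change of measure gives
$$\mathbf E_bN_b\le\rho\sum_t\mathbf P_0(a_{t,i}=b).$$
The average of the right-hand side over $b$ is $T/q^2$.

The KL divergence between signs with means $y,y'\in[-\frac12,\frac12]$ is at most $\frac43(y-y')^2$. Hence
$$\mathbf E_b\log L_{\tau_b}^b\le\tfrac43\epsilon^2\big(4T/q^2+\mathbf E_bN_b\big),$$
whose average over $b$ is at most $7\epsilon^2T/q^2\le\frac18\log\rho$. The negative part of $\log L_{\tau_b}^b$ has mean at most $\mathbf E_b[1/L_{\tau_b}^b]=1\le\frac18\log\rho$. By Markov's inequality, the average of $\mathbf P_b(\tau_b<T)$ is at most $1/4$.

The expected number of rounds with $a_{t,i}=b_i$ is therefore at most $T/q^2+T/4\le T/2$. Summing over $i$ gives regret at least $m\epsilon T/4$. □

*Proof of Theorem 4.* If $\log(K/d)$ is below a large universal constant, use the $d$-armed bandit lower bound [Auer et al., 2002], or the two arms $\pm1$ when $d=1$. Otherwise $d\ge\log K$ is also large.

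If $K\le d^6$, apply Lemma 5 with $m=1$, a prime $q\in[\sqrt d/2,\sqrt d]$, and $\rho=\min\{q,\lfloor K/d\rfloor\}$. Here $\log\rho=\Omega(\log(K/d))$.

If $K>d^6$, let $q$ be the smallest prime with $q\ge3000$ and $3(d/q^2)\log q\le\log K$. Every prime in $[\sqrt d/2,\sqrt d]$ qualifies, so $q\le\sqrt d$. Take $\rho=q$ and $m=\lfloor d/q^2\rfloor$, which gives $q^{3m}\le K$ arms.

We claim that $m\log q=\Omega(\log K)$. If $q$ is the first prime above 3000, this follows from $K\le2^d$. Otherwise the preceding prime is at least $q/2$ and fails the inequality, so $\log K\le24m\log q$. Thus $m^2q^2\log q=\Omega(d\log K)$, and Lemma 5 completes the proof. □

In the contextual version, there are $S$ contexts drawn i.i.d. from a known distribution. The benchmark is the best map from contexts to arms.

**Corollary 1.** *If $2\le K\le2^d$ and $d\le KS$, then for sufficiently large $T$ the minimax regret of contextual linear bandits is $\Omega(\sqrt{dT\log_+(K\min\{1,S/d\})})$.*

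This matches the upper bound of Ito [2024], and removes the condition $2^d\le K^S$ from his lower bound.

*Proof.* The case $2^d\le K^S$ is Corollary 2 of Ito [2024]. Otherwise, put $d'=\lfloor d/S\rfloor\ge1$ and $K'=\min\{K,2^{d'}\}\ge K/2$. As in that paper, use uniform contexts and $S$ independent instances in orthogonal subspaces, here the instances of Theorem 4 with parameters $(d',K')$. Each context appears at least $T/(2S)$ times with probability at least $1/2$, and every round has nonnegative regret. The total regret is therefore
$$\Omega\Big(S\sqrt{d'(T/S)\log_+(K'/d')}\Big)=\Omega\Big(\sqrt{dT\log_+(KS/d)}\Big).\qquad\square$$

## 5 Conclusion

We showed that trees of two-expert problems determine the minimax regret of linear bandits with expert advice, for all action sets and expert classes, up to a factor of $O(d\log^2T)$. For nonparametric classes, the resulting exponents depend on the geometry of the action set. We also showed that Ito's upper bounds for finite-armed problems are tight throughout the range $K\le2^d$ and $d\le KS$.

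Three questions remain open. The first is a characterization for every class against oblivious adversaries, which differs from the adaptive one by Theorem 3. The second is a combinatorial quantity that also captures the dependence on $d$. The third is computational efficiency, since Algorithm 1 maintains exponentially many weights.
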